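# ENNS Revisited: A Short Proof that False Variables Are Rarely Selected

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ensemble neural network selection (ENNS) chooses up to $s_0$ of $p$ variables by repeating a stage-wise neural network selector on bootstrap samples and taking a vote. The main theorem of Yang and Maiti says that a false variable is selected with probability tending to zero. We prove it in a few lines, by swapping two null columns and counting. The proof gives the finite-sample bound $s_0/(p-s)$, where $s$ is the number of true variables, with no condition on the signal, the network or the number of bootstrap samples. We read the theorem as its original proof does: one null variable at a time, with identically distributed null predictors. We show that it is false if either point is dropped. The companion theorem on selection consistency is false as stated, and we prove a corrected version for fixed $s$.

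## 1 Introduction

Let $(x_1,y_1),\dots,(x_n,y_n)$ be i.i.d. observations from a regression or binary classification problem with $p>n$ features, and let $X$ be the design matrix. The response depends only on the variables in $\mathcal S_0=\{1,\dots,s\}$. We call the other variables *null*.

Yang and Maiti [1] proposed ENNS to estimate $\mathcal S_0$. Their main result, Theorem 4.1, states that the probability of selecting a null variable tends to zero. (Numbering follows the arXiv version; the journal version is [2].) Their argument follows the gradients of the trained network through three cases, and then treats classification separately. It draws on folded normal calculations, a network approximation bound, a uniform law of large numbers and a bootstrap central limit theorem.

None of these tools is needed. ENNS never looks at the label of a column, so all $p-s$ null variables have the same chance of being selected. At most $s_0$ variables are selected, so that chance is at most $s_0/(p-s)$.

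Section 2 reviews earlier work, Section 3 defines the algorithm, Section 4 states the results and Section 5 concludes. Appendix A contains the assumptions and the counterexamples, and Appendix B the proofs. The proof of the main theorem is Appendix B.3, and it uses no other result. The remaining results concern stronger statements.

## 2 Related works

### 2.1 Exchangeability in variable selection

ENNS is a bagged form of the deep neural pursuit (DNP) of Liu, Wei, Zhang and Yang [3], and it resembles the stability selection of Meinshausen and Bühlmann [4]. Our counting step is taken from [4], where it is applied to the base selector. That paper also observes that an exchangeable design makes reasonable selectors exchangeable. The same count appears within the proof in [1], for a single DNP run once all true variables have been found.

The simplification here is to apply the count to the output of the whole algorithm. The vote then needs no analysis. Neither does the dependence between steps, which arises because each step deletes columns chosen from the same data.

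### 2.2 Concentration of votes

Shah and Samworth [5] and Beinrucker, Dogan and Blanchard [6] bound the vote of a rarely chosen variable by using disjoint subsamples. Sun and Melikechi [7, Lemma 4.1] give a Hoeffding-type bound for general resampling schemes, in terms of the inclusion probability. Our supplementary Theorem 4.2 is a bound of this kind. It uses Finner's inequality [8], a known route to such tail bounds; see [9, 10].

## 3 Methodology: the ENNS algorithm

**A DNP run.** A run receives a resample of the rows, a set of available columns and a target size. It starts with no active input and repeats the following until the target is reached.

1. Train the network on the active columns, holding the input weights of the other columns at zero.
2. For each available inactive $j$, compute the gradient of the loss with respect to its input weights,
$$G_j=\sum_i x_{ij}\,\delta_i. \tag{1}$$
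Here $i$ ranges over the resample, and $\delta_i$ is the derivative of the loss with respect to the first-layer pre-activations at row $i$.
3. Activate the column with the largest score. The score is a norm of $G_j$, possibly averaged over dropout masks.

Training may be any measurable function of the response, the active columns in their order of entry, the previous weights and fresh random numbers. The vectors $\delta_i$ do not involve the inactive columns.

**An ENNS step.** Let $R$ be the set of variables admitted so far, initially empty. Delete these columns. Perform $B$ independently randomized runs with target $s_0-|R|$, on resamples of size $n_r$ whose indices are independent of the data. Admit the variables chosen in at least $v=[Bp_s]\ge1$ runs, where $p_s$ is a fixed proportion. If there are more than $s_0-|R|$ of them, keep the $s_0-|R|$ with most votes.

Algorithm 1 of [1] repeats steps until $|R|=s_0$. The *stopped version*, described in Section 5.2 of [1], also halts when a step admits nothing. In either version, $\hat{\mathcal S}$ is the set of all variables ever admitted, so $|\hat{\mathcal S}|\le s_0$.

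No rule for ties is given in [1]. We break each tie by a fresh uniformly random ordering of the variables.

## 4 Theoretical Guarantee

Theorem 4.1 of [1] assumes Assumptions 1–4 of Appendix A, together with
$$s_0\le Cs=o(p),\qquad \frac{p-s_0}{s}\,e^{-n\gamma_n}\to0,\qquad K_n^2\sqrt{\frac{\log(nK_n)}{n}}\to\infty. \tag{2}$$
Here $\gamma_n$ is the signal strength and $K_n$ is the $\ell_1$ norm of the fitted parameters. It concludes that, in each selection step, $\mathbb P(j\in\hat{\mathcal S},\ j\notin\mathcal S_0)\to0$ as $n,B\to\infty$.

We need only the first condition in (2) and the following consequence of Assumptions 1 and 2.

> **(E)** The law of the data $(X,y)$ does not change when two null columns are swapped.

**Theorem 4.1 (Main theorem).** *Under (E), for regression and classification, for both versions of ENNS, and for all $n$, $B$ and $p_s$,*
$$\mathbb P(j\in\hat{\mathcal S})\le\frac{s_0}{p-s}\qquad\text{for every } j\notin\mathcal S_0 .$$
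*If $s_0\le Cs=o(p)$, this tends to zero uniformly in $j$.*

The proof is in Appendix B.3. Since $\hat{\mathcal S}$ contains the variables admitted in every step, the bound covers all steps at once. Condition (E) also holds for the equicorrelated designs that [1] studies only by simulation.

Two stronger readings of the theorem are false under the hypotheses of [1].

- **Different null laws.** If the null predictors are independent but not identically distributed, a fixed null variable can be selected with probability bounded away from zero. This can happen even after standardization (Proposition A.1(a)).
- **All null variables at once.** The probability that *some* null variable is selected need not tend to zero, even in the first step (Propositions A.1(b) and A.2).

The second reading becomes true for fixed $s_0$ when the voting threshold exceeds the inclusion probability of a row.

**Theorem 4.2.** *Assume (E) and $\theta:=s_0/(p-s)\le1$. Use the stopped version, with any preprocessing done inside each resample. Suppose each row appears in a resample with probability at most $q_n$. Then for $0<\tau<v/B$,*
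$$\mathbb P(\hat{\mathcal S}\not\subseteq\mathcal S_0)\le 2^s\left[p\,(2\theta^{\tau})^{1/q_n}+\frac{s_0}{B\,(v/B-\tau)^2}\right].$$
*In particular, if $s$ and $s_0$ are fixed and $\limsup q_n<p_s$, then $\mathbb P(\hat{\mathcal S}\not\subseteq\mathcal S_0)\to0$ as $n,p,B\to\infty$.*

The proof is in Appendix B.4. For the ordinary bootstrap the condition is $p_s>1-1/e$, and Proposition A.1(b) shows that this constant cannot be lowered.

Theorem 4.2 of [1] claims that $\mathbb P(\hat{\mathcal S}=\mathcal S_0)\to1$. Its hypotheses allow an undetectable signal, and Proposition A.2 is a counterexample. The following replacement has a signal condition and is limited to fixed $s$.

**Theorem 4.3.** *Use the algorithm of Theorem 4.2, with $n_r\le n$ rows drawn uniformly with or without replacement. Let Assumptions 1, 2 and 5 hold, with uniformly bounded predictors and a response of bounded sub-Gaussian norm. Fix $1\le s\le s_0$, and suppose that*
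$$\limsup q_n<p_s<\frac1s,\qquad \kappa_n:=\min_{j\le s}|\operatorname{Cov}(x_j,y)|\gg\sqrt{\frac{\log p}{n_r}} .$$
*Then $\mathbb P(\hat{\mathcal S}=\mathcal S_0)\to1$ as $n,B\to\infty$.*

The proof is in Appendix B.5. In a linear model satisfying Assumption 3, $\kappa_n$ is at least a constant times $\gamma_n$.

## 5 Conclusion

The false positive theorem for ENNS follows from symmetry and the cap on the model size. The same proof applies to a single DNP run, so that theorem does not measure the benefit of the ensemble. The benefit appears in Theorem 4.2, where voting excludes all null variables together. We have not established selection consistency for growing $s$.

## References

1. K. Yang and T. Maiti. ENNS: Variable selection, regression, classification and deep neural network for high-dimensional data. arXiv:2107.03430, 2021.
2. K. Yang, A. Ganguli and T. Maiti. Same title. *J. Mach. Learn. Res.* 25(335):1–45, 2024.
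3. B. Liu, Y. Wei, Y. Zhang and Q. Yang. Deep neural networks for high dimension, low sample size data. *IJCAI*, 2017.
4. N. Meinshausen and P. Bühlmann. Stability selection. *J. R. Stat. Soc. B* 72:417–473, 2010.
5. R. D. Shah and R. J. Samworth. Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75:55–80, 2013.
6. A. Beinrucker, Ü. Dogan and G. Blanchard. Extensions of stability selection using subsamples of observations and covariates. arXiv:1407.4916, 2014.
7. Q. Sun and O. Melikechi. Reproducibility in feature selection: fundamental limits and how bagging helps. arXiv:2612.31638, 2026.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20:1893–1901, 1992.
9. D. Gavinsky, S. Lovett, M. Saks and S. Srinivasan. A tail bound for read-$k$ families of functions. ECCC TR12-051, 2012.
10. C. Pelekis, J. Ramon and Y. Wang. Hölder-type inequalities and their applications to concentration and correlation bounds. arXiv:1511.07204, 2015.

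## Appendix A: Assumptions and propositions

### A.1 Assumptions

Assumptions 1–4 correspond to Assumptions 2–5 of [1]. Below, $x_j$ denotes the $j$th predictor of a generic observation.

**Assumption 1 (Sparsity).** We have $s<n=o(p)$, and the law of $y$ given the predictors depends only on $x_1,\dots,x_s$. If the dependence is through a linear index, its $s$ coefficients have absolute value at least $\gamma_n$.

**Assumption 2 (Independence).** The predictors are independent, and the null ones have a common law.

The formula displayed in [1] asks only for zero correlations, but the text there assumes independence. The proof of their Theorem 4.1 treats the null columns as exchangeable. The proof of their Theorem 4.2 cites this assumption to obtain identically distributed columns. Proposition A.1(a) shows that the common law cannot be omitted.

**Assumption 3 (Design).** The predictors have continuous densities lying between two positive constants on an interval $[a,b]$.

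**Assumption 4 (Sample proportion).** The inclusion probability of a row satisfies $nq_n\to\infty$.

The last assumption is used only for Theorem 4.3 and Proposition A.1.

**Assumption 5 (First pick).** The first pick of a run maximizes $|\widehat{\operatorname{Cov}}(x_k,y)|$, computed on the resample, over the available $k$.

This is the first-step criterion in Proposition A.1 of [1]. With no active input, the network outputs a constant $\eta$, and for both losses $\delta_i=(y_i-\eta)u$ for one vector $u$. Suppose $u\ne0$. By (1), the assumption holds if $\eta$ is the fitted mean and dropout is off. It also holds with dropout if the columns are centered in the resample.

### A.2 Propositions

In both propositions $s=s_0=1$ and $p=n^2$, and the first two conditions in (2) hold. Only a constant network is ever fitted. Its parameters can be taken of norm $O_P(\log n)$ or arbitrarily large. So the condition on $K_n$ can be met as printed, and also if its limit is meant to be $0$.

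**Proposition A.1.** *Let $\mathbb P(y=1\mid x)=\sigma(x_1-\log n)$, where $\sigma$ is the logistic function. Use the ordinary bootstrap, Assumption 5 and any $p_s<1-1/e$, and let $n,B\to\infty$.*

*(a) Let the predictors be independent on $[-1,1]$, with $x_2$ of density $(2+t)/4$ and all others uniform. Then the null variable $2$ is admitted in the first step with probability bounded away from zero. This remains true if the columns are standardized.*

*(b) Let the predictors be i.i.d. standard normal. Then Assumptions 1–4 hold, and the first step admits some null variable with probability bounded away from zero.*

**Proposition A.2.** *Let the predictors be i.i.d. uniform on $[-1,1]$, and let $y=n^{-3/4}x_1+\varepsilon$ with independent standard normal noise. With a fixed architecture and the ordinary bootstrap, the hypotheses of Theorem 4.2 of [1] hold, yet $\mathbb P(1\in\hat{\mathcal S})\to0$. Moreover, Algorithm 1 of [1] returns a null variable with probability tending to one.*

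## Appendix B: Proof

Sections B.1 and B.5 use a standard estimate. Draw $n_r\le n$ rows uniformly, with or without replacement. Their multiplicities satisfy $\mathbb E\sum_i m_i^2\le2n_r$. Let $f_k$ be $O(p)$ functions of a row with uniformly bounded sub-Gaussian norms. Given the multiplicities, each centered resample mean is sub-Gaussian with variance proxy $O(\sum_i m_i^2/n_r^2)$. A union bound gives
$$\max_k|\bar f_k-\mathbb Ef_k|=O_P\Big(\sqrt{\log p/n_r}\Big). \tag{3}$$

### B.1 Proof of Proposition A.1

By dominated convergence, $n\mathbb P(y=1)\to\lambda:=\mathbb Ee^{x_1}$. Hence exactly one row has $y=1$ with probability tending to $\lambda e^{-\lambda}>0$. Condition on this event and let $z$ be the predictor vector of that row. The coordinates $z_2,\dots,z_p$ keep their original joint law.

In a resample containing that row $m\ge1$ times,
$$\widehat{\operatorname{Cov}}(x_k,y)=\frac mn\,(z_k-\bar x_k).$$
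Put $\mu_k=\mathbb Ex_k$. Call a run *good* if it contains that row and $\max_k|\bar x_k-\mu_k|\le n^{-1/3}$. By (3) and Markov's inequality, the fraction of runs violating the second requirement tends to zero in probability. By the law of large numbers, the fraction of good runs therefore tends to $1-1/e>\max(p_s,1/2)$.

If one value $|z_k-\mu_k|$ exceeds all the others by more than $2n^{-1/3}$, then $k$ wins every good run. Outside an event of vanishing probability, it is then admitted in the first step.

(a) Here $\mu_2=1/6$, and $z_2<-0.9$ has probability at least $1/40$. On that event $|z_2-\mu_2|>1.06$, while $|z_k-\mu_k|\le1$ for $k\ne2$. The sample variances converge uniformly to $11/36$ for $k=2$ and to $1/3$ for the other $k$. Since $11/36<1/3$, variable $2$ still wins after standardization.

(b) The conditional density of $z_1$ is at most a constant times $e^t\phi(t)$, so $z_1=O_P(1)$. Let $M>U$ be the two largest of $|z_2|,\dots,|z_p|$. Then $M\to\infty$ in probability and $U=O_P(\sqrt{\log p})$. Given $U$, the variable $M$ is an absolute normal conditioned to exceed $U$. Its density is at most $\phi(U)/(1-\Phi(U))\le U+1$. Thus $M-\max(U,|z_1|)>2n^{-1/3}$ with probability tending to one. ∎

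### B.2 Proof of Proposition A.2

Besides Assumptions 1–4 and the condition on $K_n$, Theorem 4.2 of [1] requires
$$K\,\frac{\log(p-s)}{n}\,\log\Big(1-\tfrac12e^{-c\gamma_n^2}\Big)\to0,$$
where $K$ is the width of the first layer. The last logarithm lies in $[-\log2,0]$, so this holds.

Let $\mathbb P_0$ be the model $y=\varepsilon$. All $p$ variables are then null, so Theorem 4.1 with $s=0$ gives $\mathbb P_0(1\in\hat{\mathcal S})\le1/p$. The Kullback–Leibler divergence between the two laws of the data is $n\cdot n^{-3/2}\,\mathbb Ex_1^2/2=n^{-1/2}/6$. Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, gives
$$\mathbb P(1\in\hat{\mathcal S})\le 1/p+n^{-1/4}\to0.$$

Given the data, all $B$ runs of a step agree with probability at least $p^{1-B}$. So Algorithm 1 of [1] terminates almost surely with one variable, which is null with probability tending to one. ∎

### B.3 Proof of Theorem 4.1

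Let $j,k$ be null and let $\pi$ swap them. Run ENNS twice: on the data, and on the data with columns $j$ and $k$ swapped. Use the same resamples, training randomness and dropout masks. Relabel the tie-breaking orders by $\pi$, which leaves them independent and uniform.

Suppose every choice so far in the second execution is the $\pi$-image of the corresponding choice in the first. Then the training routine receives identical input in both, so the vectors $\delta_i$ agree. By (1), the score of $\pi(l)$ in the second execution equals the score of $l$ in the first. The same holds for vote counts. Hence the next pick, or the next admitted set, is again a $\pi$-image. By induction, the two outputs are $\hat{\mathcal S}$ and $\pi(\hat{\mathcal S})$.

By (E) the two outputs have the same law, so $\mathbb P(j\in\hat{\mathcal S})=\mathbb P(k\in\hat{\mathcal S})$. Summing over all null $k$ gives
$$(p-s)\,\mathbb P(j\in\hat{\mathcal S})=\mathbb E\,|\hat{\mathcal S}\setminus\mathcal S_0|\le s_0 .$$
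If $s_0\le Cs=o(p)$, then $s_0/(p-s)\to0$. ∎

### B.4 Proof of Theorem 4.2

We use Finner's inequality [8] in the following form. Let $Z_1,\dots,Z_n$ be independent. Let $(F_I)$ be a finite family of nonnegative random variables, where $F_I$ depends only on $(Z_i)_{i\in I}$. If $\alpha_I\ge0$ and $\sum_{I\ni i}\alpha_I\le1$ for every $i$, then
$$\mathbb E\prod_I F_I^{\alpha_I}\le\prod_I(\mathbb EF_I)^{\alpha_I}.$$

The stopped version performs at most one step from each set $R$, so we may draw the random numbers for every $R$ in advance. The first null variable must enter from some $R\subseteq\mathcal S_0$. There are at most $2^s$ such sets, so it suffices to bound the error probability for one fixed $R$ by the bracket in the theorem.

Let $w_I$ be the probability of drawing the resample $I$. Let $\varphi_j(I)$ be the conditional probability, given the data, that a run on $I$ picks $j$. Put $\Pi_j=\sum_Iw_I\varphi_j(I)$.

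For null $j$, the argument of B.3 applied to a single run gives $\mathbb E\varphi_j(I)\le\theta$. By convexity, $\theta^{-t}\le1+t/\theta$ on $[0,1]$, so $\mathbb E\,\theta^{-\varphi_j(I)}\le2$. Finner's inequality with $\alpha_I=w_I/q_n$ gives $\mathbb E\,\theta^{-\Pi_j/q_n}\le2^{1/q_n}$. By Markov's inequality and a union bound,
$$\mathbb P(\Pi_j\ge\tau\text{ for some null }j)\le p\,(2\theta^\tau)^{1/q_n}.$$

Given the data, the vote count $V_j$ is $\mathrm{Bin}(B,\Pi_j)$, and $\sum_j\Pi_j\le s_0$. Chebyshev's inequality gives
$$\mathbb P(V_j/B-\Pi_j\ge v/B-\tau\text{ for some }j)\le\frac{s_0}{B\,(v/B-\tau)^2}.$$
A null variable can reach $v$ votes only if one of these two events occurs. This proves the bound.

For the limit, fix $\tau$ with $\limsup q_n<\tau<p_s$ and use $\theta=O(1/p)$. ∎

### B.5 Proof of Theorem 4.3

Apply (3) to $y$, $x_k$ and $x_ky$. In a single run, all sample covariances are within $o_P(\kappa_n)$ of their population values, which are zero for null $k$. By Assumption 5, for each fixed $R\subsetneq\mathcal S_0$ the first pick lies in $\mathcal S_0\setminus R$ with probability tending to one.

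Since $sp_s<1$, Markov's inequality shows that, with probability tending to one, this happens in at least $sp_sB$ runs. Some true variable then receives at least $p_sB\ge v$ votes. A union bound over the finitely many $R$ shows that, with probability tending to one, the algorithm does not halt at a proper subset of $\mathcal S_0$. By Theorem 4.2, with probability tending to one it never leaves $\mathcal S_0$. Hence $\mathbb P(\hat{\mathcal S}=\mathcal S_0)\to1$. ∎
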